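# On the dominant of the multiway cut polytope: Hard adjacency with three terminals, universality with four

Claude

*Autonomous unpublished manuscript*

**Abstract** Skutella and Weber characterized adjacency on the dominant of the $s$-$t$-cut polytope. We determine the complexity of adjacency when the pair $s,t$ is replaced by any fixed demand graph. The problem is polynomial if the demands form a complete bipartite graph (oriented from one side to the other in the directed case) or two disjoint undirected edges. It is coNP-complete in all other cases, including multiway cuts with three terminals. We also find the number of terminals at which undirected multiway cut dominants become universal. With four terminals, every 0/1-polytope is affinely isomorphic to a face. With three, this holds for every 0/1-polytope defined by linear congruences modulo 3, but fails for the convex hull of seven vertices of the 3-cube.

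**Keywords** Multiway cuts · Multicuts · 0/1-polytopes · Polyhedral combinatorics

**Mathematics Subject Classification** 90C57 · 90C27 · 52B05 · 68Q17

## 1 Introduction

This paper concerns the polyhedra that take the place of the $s$-$t$-cut dominant when several pairs of nodes have to be separated. For a single pair, Skutella and Weber [15] reduce the adjacency of two vertices to a test for crossing and a test for connectivity. We ask how far an efficient criterion can be extended, and which polytopes occur as faces beyond that point.

Hardness of optimization does not answer these questions. Maximum stable set and maximum cut are NP-hard, yet their polytopes have simple adjacency criteria, again in terms of connectivity [6,2]. Moreover, the classical hardness proof for three-terminal cuts is a reduction from maximum cut [8].

**Notation** Let $G=(V,E)$ be an undirected or directed graph. It may be disconnected and have parallel edges. A *demand graph* $D$ is a graph of the same kind whose nodes, the *terminals*, belong to $V$. We assume that $D$ is simple and has at least one edge and no isolated nodes. A *$D$-cut* is a set $C\subseteq E$ that meets every (directed) $s$-$t$-path in $G$, for every edge $st$ of $D$. Its incidence vector is $\chi^C$.

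A *literal* is one of the functions $z_i$ and $1-z_i$ on $\{0,1\}^n$. The complement of a literal $\ell$ is $\bar\ell:=1-\ell$. The *length* of a formula in conjunctive normal form (CNF) is its number of occurrences of literals. We write $c>0$ if all entries of the vector $c$ are positive.

**The polyhedron $P^\uparrow_D(G)$** The dominant of the multicut polytope is

$$P^\uparrow_D(G):=\operatorname{conv}\{\chi^C\mid C\text{ is a }D\text{-cut}\}+\mathbb R^E_+ .$$

Its vertices are the incidence vectors of the inclusionwise minimal $D$-cuts. If $G$ is undirected and $D=K_k$, we speak of *multiway cuts* and write $P^\uparrow_k(G)$. The polyhedron of [15] is the case where $D$ has one edge.

For fixed $D$, the problem $\mathrm{ADJ}(D)$ is to decide, given $G$ and two distinct minimal $D$-cuts, whether their incidence vectors are adjacent on $P^\uparrow_D(G)$.

**Results from the literature** Before [15], Garg and Vazirani [10] had described adjacency on an extended formulation of the $s$-$t$-cut dominant. Multiway cut polyhedra were investigated by Chopra and Rao [5] and Cunningham [7], and undirected multicut dominants by Chimani, Juhnke-Kubitzke, and Nover [4]. These papers concentrate on valid inequalities and facets. For general set covering polyhedra, which include $P^\uparrow_D(G)$, Aguilera, Katz, and Tolomei [1] give a sufficient condition for adjacency. It uses a bipartite graph similar to the one in [15, Definition 3].

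Non-adjacency is NP-complete for traveling salesman polytopes (Papadimitriou [14]) and for double covering and set covering polytopes (Matsui [13]). Billera and Sarangarajan [3] proved that asymmetric traveling salesman polytopes are *universal*: every 0/1-polytope is affinely isomorphic to a face of one of them. Fiorini [9] and Maksimenko [12] compare families of polytopes by the faces they contain, and we adopt this point of view. We know of no earlier result on hardness of adjacency or on universality for multicut dominants with a fixed demand graph.

**Our contribution** In Sect. 2 we show that undirected multiway cut dominants are universal if and only if there are at least four terminals, and we also treat directed graphs.

- With three terminals, the convex hull of the 0/1-solutions of any system of linear congruences modulo 3 occurs as a face (Theorem 1).
- With three terminals, the convex hull of seven vertices of the 3-cube never occurs, even up to combinatorial equivalence (Theorem 2). As a consequence, the down-monotone 0/1-polytopes that occur are exactly the stable set polytopes, up to zero coordinates (Corollary 1).
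- With four terminals, every 0/1-polytope occurs, in a graph whose size is linear in that of a CNF formula for its vertex set (Theorem 3).
- In directed graphs, the same holds for every fixed demand graph whose edge set is not a product $T^+\times T^-$ (Theorem 4). It is thus enough to separate $t$ from $s$ as well as $s$ from $t$.

In Sect. 3 we deduce the complexity of $\mathrm{ADJ}(D)$ for every fixed $D$ (Theorems 5 and 6). The polynomial cases follow by standard arguments, and the new part is the hardness of all others. Unless $\mathrm{NP}=\mathrm{coNP}$, adjacency has a polynomially verifiable certificate only when the minimum $D$-cut problem amounts to one or two minimum $s$-$t$-cut problems.

## 2 Bounded faces

The recession cone of $P^\uparrow_D(G)$ is $\mathbb R^E_+$, and a cut of minimum weight under positive weights is inclusionwise minimal. This gives our first observation.

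**Observation 1** *The nonempty bounded faces of $P^\uparrow_D(G)$ are the sets of minimizers of the vectors $c>0$. The vertices of such a face are the incidence vectors of the $D$-cuts of minimum $c$-weight.*

The second observation (see [4, Observation 3.6]) holds because the cuts avoiding an edge set $Z$ are the cuts of the graph in which $Z$ is contracted.

**Observation 2** *Let $G'$ be undirected. Suppose that contracting $Z\subseteq E(G')$ merges no demand pair of $D'$ and turns $G',D'$ into $G,D$. Then $P^\uparrow_D(G)$ is the face of $P^\uparrow_{D'}(G')$ on which all coordinates in $Z$ vanish.*

### 2.1 Labelings and gadgets

In Sects. 2.1–2.3, graphs are undirected and $D=K_k$. The terminals $t_i$ are indexed by a set $L$ of $k$ labels. A *labeling* is a map $f:V\to L$ with $f(t_i)=i$ for all $i\in L$. Let $x^f$ be the incidence vector of the edges whose ends have different labels. These edges form a multiway cut.

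Conversely, given a multiway cut $C$, label each component of $G-C$ by its terminal, or arbitrarily if it has none. The resulting labeling satisfies $x^f\le\chi^C$. Hence every vertex of $P^\uparrow_k(G)$ has the form $x^f$.

**Definition 1** A *realization* of a nonempty set $S\subseteq\{0,1\}^n$ consists of a graph $G$ and labelings $f_z$, $z\in S$, such that:

- (R1) for some $c>0$, the labelings $f_z$ are exactly the minimizers of $c^\top x^f$;
- (R2) every coordinate of $x^{f_z}$ is an affine function of $z\in S$;
- (R3) for each $i$ there is an edge $e_i$ with $x^{f_z}_{e_i}=z_i$ for all $z\in S$.

By Observation 1, a realization yields a face of $P^\uparrow_k(G)$ that is affinely isomorphic to $\operatorname{conv}S$. Condition (R2) is the essential one. Without it, $\operatorname{conv}S$ would only be a projection of a face, and projections do not preserve adjacency.

The edgeless graph on the terminals realizes the one-point set $\{0,1\}^0$. We build all realizations from this one by adding nodes and edges. Old nodes always keep their labels.

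**Lemma 1** *Let $G$ with labelings $f_z$ realize $S$, and let $G'\supseteq G$ have the same terminals. Let $d\in\mathbb R^{E(G')}$ be positive on the new edges. Among the labelings of $G'$ that extend some $f_z$, let $\mathscr F$ be the set of minimizers of $d^\top x^f$. Then, for some $c'>0$, the set $\mathscr F$ consists exactly of the minimizers of $c'^\top x^f$ over all labelings of $G'$.*

*Proof* Extend the vector $c$ from (R1) by zeros and put $c':=Mc+d$. For large $M$ we have $c'>0$, and every $c'$-minimal labeling restricts to a $c$-minimal labeling of $G$. Among such labelings, $c'^\top x^f$ and $d^\top x^f$ differ by a constant. □

**Lemma 2** *Let $a,b$ be distinct nodes in a realization of $S$.*

*(i) Suppose that $f_z(a)\ne f_z(b)$ for all $z\in S$. Adding a node $w$ with edges $wa,wb$ gives a realization of $S\times\{0,1\}$. In it, $w$ is labeled like $a$ if the new coordinate $y$ is $1$, and like $b$ otherwise.*

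*(ii) Let $\ell$ be a literal and $g$ a third node. Suppose that $f_z(a)=f_z(g)\neq f_z(b)$ whenever $\ell(z)=1$, and that $a,b,g$ have three different labels whenever $\ell(z)=0$. Adding a node $w$ with edges $wa,wb,wg$ gives a realization of $S$. In it, $w$ is labeled like $a$ if $\ell(z)=1$, and like $b$ otherwise.*

*(iii) If $S':=\{z\in S\mid f_z(a)=f_z(b)\}$ is nonempty, adding an edge $ab$ gives a realization of $S'$.*

*Proof* In each case (R1) follows from Lemma 1. Entries of $d$ that are not mentioned are zero.

(i) Give both new edges weight 1. At least one of them is cut, and exactly one is cut if and only if $w$ is labeled like $a$ or like $b$. The coordinates of $wb$ and $wa$ are then $y$ and $1-y$.

(ii) Give $wa,wb,wg$ the weights $2,3,2$. If $\ell(z)=1$, labeling $w$ like $a$ costs 3, and any other label costs at least 4. If $\ell(z)=0$, labeling $w$ like $b$ costs 4, and any other label costs at least 5. So $f_z$ has a unique best extension, of cost $4-\ell(z)$.

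Now put $d_{e_i}:=1$ if $\ell=z_i$, and $d_{e_i}:=-1$ if $\ell=1-z_i$. Then all these extensions have the same $d$-weight. The coordinates of $wa,wb,wg$ are $\bar\ell(z),\ell(z),\bar\ell(z)$.

(iii) Give the new edge weight 1. Its coordinate vanishes on $S'$. □

Up to one edge and the choice of weights, the graph in the next lemma is the nine-node gadget of Dahlhaus et al. [8]. We will also attach it to nodes whose labels vary with $z$.

**Lemma 3** *Suppose that nodes $a_1,a_2,a_3$ in a realization of $S$ have three different labels under every $f_z$. Adding six nodes $w_{ij}$, $i\ne j$, and 17 edges gives a realization of $S\times\{0,1\}$ in which $w_{ij}$ is labeled like $a_i$ if the new coordinate $y$ is $1$, and like $a_j$ otherwise.*

*Proof* Lemma 2 (i) provides $w_{12}$. Let $\{i,j,h\}=\{1,2,3\}$ and suppose that $w_{ij}$ exists. Lemma 2 (ii) with $(a,b,g)=(a_i,a_h,w_{ij})$ and $\ell=y$ provides $w_{ih}$. With $(a,b,g)=(a_j,a_h,w_{ij})$ and $\ell=1-y$, it provides $w_{hj}$. In this way we obtain $w_{13},w_{23},w_{21},w_{31},w_{32}$ in turn. □

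### 2.2 Three terminals

Here we take $L=\mathbb Z_3$, and all arithmetic with labels is modulo 3. A *sign* is a function $2\ell-1$, where $\ell$ is a literal. It takes the values $\pm1$, and its negative is again a sign.

A function $\lambda:S\to\mathbb Z_3$ is *available* in a realization if there are nodes $a_i$, $i\in\mathbb Z_3$, with $f_z(a_i)=\lambda(z)+i$ for all $z\in S$. The terminals make the zero function available.

Suppose that we apply Lemma 3 to three such nodes, and let $\tau:=2y-1$. Then $w_{i+1,i-1}$ has label $\lambda+i+\tau$, and $w_{i-1,i+1}$ has label $\lambda+i-\tau$. So $\lambda+\tau$ and $\lambda-\tau$ become available. The next lemma ties the new sign $\tau$ to an old one.

**Lemma 4** *Let $\rho,\sigma$ be signs such that $\lambda+\rho$, $\lambda+\sigma$, and $\lambda-\sigma$ are available in a realization of $S$. Adding six nodes and 21 edges gives a realization of $S$ in which $\lambda+\rho+\sigma$ and $\lambda+\rho-\sigma$ are available too.*

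*Proof* Apply Lemma 3 to the three nodes for $\lambda+\rho$, with new coordinate $y$ and sign $\tau$. This gives nodes $u,u'$ with labels $\lambda+\rho+\tau$ and $\lambda+\rho-\tau$. Join $u$ to the two nodes with labels $\lambda+\sigma\pm1$, and join $u'$ to the two nodes with labels $\lambda-\sigma\pm1$. Use Lemma 1 with weight 1 on these four edges.

At least one edge of each pair is cut. The total weight equals 2 if and only if

$$\rho+\tau\ne\sigma\qquad\text{and}\qquad\rho-\tau\ne-\sigma. \tag{1}$$

For $\tau=\sigma$, both conditions hold because $\rho\neq0$. For $\tau=-\sigma$, they read $\rho\ne-\sigma$ and $\rho\ne\sigma$, so one of them fails. Thus there is exactly one minimizer for each $z\in S$, namely the one with $\tau=\sigma$.

On these minimizers, $y$ equals a literal in $z$. Hence all edges present before the last four satisfy (R2) with respect to $z$. The labels of $u,u'$ are $(\lambda+\sigma)+\rho$ and $(\lambda-\sigma)+\rho$. Therefore each of the last four edges is cut for exactly one value of $\rho$, and its coordinate is a literal. □

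**Theorem 1** *Let $S=\{z\in\{0,1\}^n\mid Az\equiv b \pmod 3\}$ be nonempty, where $A,b$ have entries in $\mathbb Z_3$ and row $j$ of $A$ has $r_j$ nonzero entries. Then $\operatorname{conv}S$ is affinely isomorphic to a face of $P^\uparrow_3(G)$ for a graph $G$ of size $O(n+\sum_j r_j^2)$.*

*Proof* Apply Lemma 3 to the terminals $n$ times. This realizes $\{0,1\}^n$ with every sign available. We impose the congruences one at a time, skipping zero rows.

Since $z_i\equiv-(2z_i-1)-1$, a congruence with $r\ge1$ nonzero coefficients can be written as $\rho_1+\dots+\rho_r=\beta$, with signs $\rho_h$ and $\beta\in\mathbb Z_3$. Let $\lambda_j:=\rho_1+\dots+\rho_j$.

For $j=0,\dots,r-1$ in turn, we make $\lambda_j\pm\rho_h$ available for all $h>j$. For $j=0$ they already are. For $j\ge1$, use Lemma 4 with $(\lambda,\rho,\sigma)=(\lambda_{j-1},\rho_j,\rho_h)$. After $\binom r2$ applications, some node has label $\lambda_r$. Lemma 2 (iii), applied to this node and $t_\beta$, imposes the congruence. □

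Arithmetic modulo 3 also restricts the faces that can occur. We need the standard fact that a quadrilateral with 0/1-vertices is a parallelogram. Indeed, some projection onto two coordinates is injective on its affine hull, and this projection maps its vertices onto $\{0,1\}^2$.

**Lemma 5** *Suppose that every component of $G$ contains a terminal. Let $x^{f_1},\dots,x^{f_4}$ be the vertices of a quadrilateral face of $P^\uparrow_3(G)$. Then*

$$\varepsilon_1f_1+\varepsilon_2f_2+\varepsilon_3f_3+\varepsilon_4f_4=0\quad\text{in }\mathbb Z_3^V \tag{2}$$

*for some coefficients $\varepsilon_i$, two of which are $1$ and two of which are $-1$.*

*Proof* We first note that a vertex $x^f=\chi^C$ determines $f$. Suppose that a component of $G-C$ contains no terminal. By assumption, some edge of $C$ leaves it, and this edge can be dropped from $C$, contrary to minimality. So every component of $G-C$ contains a terminal, which fixes its label.

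Put $q:=f_1+f_2+f_3+f_4$ and consider the reflection

$$R:\mathbb Z_3^V\to\mathbb Z_3^V,\qquad R(f):=-f-q .$$

Each $g_i:=R(f_i)$ is a labeling, because $g_i(t_a)=-5a=a$.

*Claim* $\ \sum_i x^{g_i}\le\sum_i x^{f_i}$.

Fix an edge $uv$ and let $d_i:=f_i(v)-f_i(u)$. The corresponding difference for $g_i$ is $d'_i=-d_i-(d_1+d_2+d_3+d_4)$. As the face is a parallelogram, the number of nonzero $d_i$ is even. If it is zero, all $d'_i$ vanish. If it is four, there is nothing to prove.

Suppose that it is two. If the two nonzero values are opposite, then $d'_i=-d_i$ for all $i$. If both equal $\alpha$, then $d'_i=\alpha-d_i$, which is nonzero exactly at the other two indices. This proves the claim.

Let $c>0$ define the face. By the claim, the four vectors $x^{g_i}$ have total $c$-weight at most four times the minimum. So each of them has minimum weight and is a vertex of the face. Since vertices determine labelings, $R$ permutes $\{f_1,\dots,f_4\}$.

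Now $R$ is an involution, so it has an even number of fixed points in this four-element set. It has only one fixed point in all of $\mathbb Z_3^V$, namely $q$, and hence none in the set. Thus the four labelings form two pairs, each with sum $-q$. Subtracting one sum from the other gives (2). □

Let $S_7:=\{0,1\}^3\setminus\{111\}$ and $Q_7:=\operatorname{conv}S_7$. We exclude $Q_7$ by showing that a face of this shape would force an additional vertex. Maksimenko [12, Theorem 13] uses the same general strategy to exclude octahedral faces of stable set polytopes.

**Theorem 2** *For no undirected graph $G$ does $P^\uparrow_3(G)$ have a bounded face that is combinatorially equivalent to $Q_7$.*

*Proof* Suppose that $F$ is such a face. Components of $G$ without a terminal contain no edge of any minimal cut, so we may delete them. Write the vertices of $F$ as $x^{f_p}$, $p\in S_7$, according to the equivalence.

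The three squares $\{p_i=0\}$ of $Q_7$ correspond to parallelograms. Hence the affine map $\varphi$ that satisfies $\varphi(p)=x^{f_p}$ for $p=000,100,010,001$ does so for all $p\in S_7$. It is injective since $\dim F=3$.

Each coordinate $\varphi_e$ takes only the values 0 and 1 on the three squares, so it depends on at most one variable. That is, $\varphi_e$ is $0$, $1$, $p_i$, or $1-p_i$. In particular, $\varphi(111)$ is the incidence vector of an edge set $C^*$.

The point $\varphi(111)$ lies in the affine hull of $F$ but not in $F=\varphi(Q_7)$. It is therefore outside $P^\uparrow_3(G)$, and $C^*$ is not a multiway cut. Let $W$ be a path that avoids $C^*$ and leads from a terminal $t_a$ to another terminal $t_b$. Reversing $W$ if necessary, we have $b-a=1$.

Every edge $e$ of $W$ has $\varphi_e\in\{0,\,1-p_1,\,1-p_2,\,1-p_3\}$. Orient the edges along $W$, and let $W_i$ consist of those with $\varphi_e=1-p_i$. Define $h_i:S_7\to\mathbb Z_3$ by

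$$h_i(p):=\sum_{(u,v)\in W_i}\bigl(f_p(v)-f_p(u)\bigr).$$

An edge that is not cut has difference zero, and the differences along $W$ sum to $b-a$. Hence

$$h_i(p)=0\ \text{ if }p_i=1,\qquad h_1(p)+h_2(p)+h_3(p)=1\ \text{ for all }p\in S_7. \tag{3}$$

Moreover, $h_i(p)$ is a linear function of $f_p$. By Lemma 5, the four values of $h_i$ on each of the three squares satisfy a relation of the form (2).

We now determine $h_1$. By (3), $h_1(011)=1$. The relations on the squares $\{p_3=0\}$ and $\{p_2=0\}$ give

$$h_1(010)=\pm h_1(000)\qquad\text{and}\qquad h_1(001)=\pm h_1(000).$$

If $h_1(000)$ were zero, the relation on $\{p_1=0\}$ would therefore give $h_1(011)=0$. So $h_1$ is nonzero on the whole square $\{p_1=0\}$. By symmetry, each $h_i$ is nonzero on $\{p_i=0\}$.

At each of the points $010$ and $001$, the sum in (3) thus has exactly two nonzero terms. Two nonzero elements of $\mathbb Z_3$ have sum 1 only if both are $-1$. Hence $h_1(010)=h_1(001)=-1$.

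Four terms $\pm1$ sum to zero modulo 3 only if two are $1$ and two are $-1$, and then their product is 1. The product of the coefficients in (2) is also 1. Consequently, the four values of $h_1$ on $\{p_1=0\}$ have product 1, which yields $h_1(000)=1$.

By symmetry, $h_2(000)=h_3(000)=1$. These three values sum to zero, contradicting (3). □

Theorem 2 excludes almost all 0/1-polytopes. Partition $\{0,1\}^n$ into $2^{n-3}$ three-dimensional subcubes. A uniformly random subset contains exactly seven points of at least one of them with probability $1-(31/32)^{2^{n-3}}$, and its convex hull then has a face isomorphic to $Q_7$.

For down-monotone sets, $Q_7$ is the only obstruction.

**Corollary 1** *Let $S\subseteq\{0,1\}^n$ be nonempty and closed under replacing ones by zeros. The following are equivalent:*

*(i) $\operatorname{conv}S$ is affinely isomorphic to a face of some $P^\uparrow_3(G)$;*

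*(ii) no face of $\operatorname{conv}S$ is combinatorially equivalent to $Q_7$;*

*(iii) $S$ is defined in $\{0,1\}^n$ by constraints of the forms $z_i=0$ and $z_i+z_j\le1$.*

*Proof* (i)⇒(ii): This follows from Theorem 2.

(ii)⇒(iii): If (iii) fails, some minimal element of $\{0,1\}^n\setminus S$ has a support $I$ with $|I|\ge3$. Fix the coordinates outside $I$ to 0, and all but three coordinates in $I$ to 1. The resulting face is a copy of $Q_7$.

(iii)⇒(i): Replace $z_i=0$ by $z_i\equiv0$, and replace $z_i+z_j\le1$ by $z_i+z_j+y_{ij}\equiv1$ with a new 0/1-variable $y_{ij}$. The latter congruence holds if and only if $y_{ij}=1-z_i-z_j$. So the convex hull changes only by an affine isomorphism, and Theorem 1 applies. □

### 2.3 Four terminals

With a fourth label, two labels can record whether a clause is satisfied while the other two control the gadget of Lemma 2 (ii).

**Theorem 3** *Fix $k\ge4$. Let $S\subseteq\{0,1\}^n$ be the nonempty solution set of a CNF formula of length $N$. Then $\operatorname{conv}S$ is affinely isomorphic to a face of $P^\uparrow_k(G)$ for a graph $G$ of size $O(n+N)$. In particular, every 0/1-polytope is affinely isomorphic to a face of some $P^\uparrow_4(G)$.*

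*Proof* Let $L=\{1,\dots,k\}$, and apply Lemma 3 to $t_2,t_3,t_4$ a total of $n$ times. This realizes $\{0,1\}^n$. For every literal $\ell$ and all distinct $i,j\in\{2,3,4\}$, we obtain a node $w_{ij}(\ell)$ with label $i$ if $\ell=1$ and label $j$ if $\ell=0$. Here $w_{ij}(\bar\ell)=w_{ji}(\ell)$.

Consider a clause $\ell_1\vee\dots\vee\ell_r$. We construct nodes $u_0,\dots,u_r$ such that $u_j$ has label 2 if one of $\ell_1,\dots,\ell_j$ equals 1, and label 1 otherwise. Start with $u_0:=t_1$. Given $u_{j-1}$, let $\mu\in\{1,2\}$ denote its label and put $\ell:=\ell_j$. Apply Lemma 2 (ii) twice, as follows.

| New node | $(a,b,g)$ | Their labels if $\ell=1$ | Their labels if $\ell=0$ | New label if $\ell=1$ | New label if $\ell=0$ |
|---|---|---|---|---|---|
| $v_j$ | $(t_3,\ u_{j-1},\ w_{34}(\ell))$ | $(3,\mu,3)$ | $(3,\mu,4)$ | $3$ | $\mu$ |
| $u_j$ | $(w_{23}(\ell),\ v_j,\ w_{24}(\ell))$ | $(2,3,2)$ | $(3,\mu,4)$ | $2$ | $\mu$ |

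The third and fourth columns verify the hypotheses of the lemma, and the last two show that $u_j$ has the required label. Lemma 2 (iii), applied to $u_r$ and $t_2$, now imposes the clause. This takes $2r$ nodes and $6r+1$ edges, and we repeat it for every clause.

Finally, every subset of $\{0,1\}^n$ is the solution set of a CNF formula with one clause for each excluded point. □

### 2.4 Directed graphs

Call a directed demand graph $D$ a *product* if $E(D)=T^+\times T^-$ for two disjoint sets of terminals. Suppose that $D$ is not a product. Then it has edges $(s_1,t_1)$ and $(s_2,t_2)$ such that $(s_2,t_1)$ is not an edge. It follows that $s_1\ne s_2$ and $t_1\ne t_2$. The equalities $s_1=t_2$ and $s_2=t_1$ are allowed.

Let $S\subseteq\{0,1\}^n$ be the nonempty solution set of a CNF formula. Add the *trivial clauses* $z_i\vee\bar z_i$, $i=1,\dots,n$, which do not change $S$. For an occurrence $o$ of a literal in a clause, denote that literal by $\ell_o$.

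The graph $G$ contains the terminals, an edge $a_\ell$ for each of the $2n$ literals, and an edge $b_o$ for each occurrence. Each of these edges has two new end nodes of its own. All other edges are called *connectors*:

- For each clause, with occurrences $o_1,\dots,o_r$, add connectors from $s_1$ to $\operatorname{tail}(b_{o_1})$, from $\operatorname{head}(b_{o_j})$ to $\operatorname{tail}(b_{o_{j+1}})$ for $j<r$, and from $\operatorname{head}(b_{o_r})$ to $t_1$. We call the resulting $s_1$-$t_1$-path a *clause path*.
- For each occurrence $o$, add connectors from $s_2$ to $\operatorname{tail}(b_o)$ and from $\operatorname{head}(b_o)$ to $\operatorname{tail}(a_{\bar\ell_o})$.
- For each literal $\ell$, add a connector from $\operatorname{head}(a_\ell)$ to $t_2$.

Define an injective affine map $\psi:\mathbb R^n\to\mathbb R^E$ by giving $a_\ell$ the value $\ell(z)$, giving $b_o$ the value $\ell_o(z)$, and giving every connector the value 0.

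**Lemma 6** *For $z\in\{0,1\}^n$, the vector $\psi(z)$ is the incidence vector of a $D$-cut if and only if $z\in S$.*

*Proof* Let $\psi(z)=\chi^C$. The set $C$ meets all clause paths if and only if $z\in S$. This proves necessity.

Now let $z\in S$, and let $W$ be a directed path between two distinct terminals that avoids $C$. Split $W$ into segments at the terminals it visits. Every segment starts at $s_1$ or $s_2$ and ends at $t_1$ or $t_2$.

A segment ending at $t_2$ passes through both $b_o$ and $a_{\bar\ell_o}$ for some occurrence $o$. One of these edges is in $C$, so there is no such segment. A segment from $s_1$ to $t_1$ uses no edge $a_\ell$, since the only way on from such an edge is to $t_2$. It is therefore a clause path and meets $C$, which is again impossible.

Thus every segment leads from $s_2$ to $t_1$, and so does $W$. Since $(s_2,t_1)\notin E(D)$, the set $C$ is a $D$-cut. □

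**Theorem 4** *Fix a directed demand graph $D$ that is not a product. Let $S\subseteq\{0,1\}^n$ be the nonempty solution set of a CNF formula of length $N$. Then $\operatorname{conv}S$ is affinely isomorphic to a face of $P^\uparrow_D(G)$ for a directed graph $G$ of size $O(n+N)$.*

*Proof* Let $F$ consist of the points of $P^\uparrow_D(G)$ that vanish on all connectors and satisfy

$$\begin{aligned} x_{b_o}+x_{a_{\bar\ell_o}}&=1&&\text{for each occurrence }o,\\ x_{b_o}+x_{b_{o'}}&=1&&\text{for the two occurrences }o,o'\text{ in each trivial clause.}\end{aligned}$$

Given that the connectors vanish, these equations say that the inequalities $\sum_{e\in W}x_e\ge1$ are tight for certain $s_2$-$t_2$-paths and $s_1$-$t_1$-paths $W$. Hence $F$ is a face.

For $x\in F$, let $z_i$ be the value of $x$ on the edge of the positive occurrence in the $i$th trivial clause. The equations for the trivial clauses and their occurrences give $x_{a_\ell}=\ell(z)$ for all literals $\ell$. The remaining equations then give $x=\psi(z)$.

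Nonnegativity implies $z\in[0,1]^n$, so $F$ is bounded. It is therefore the convex hull of the incidence vectors of $D$-cuts that it contains. Every vector $\psi(z)$ satisfies the equations, so Lemma 6 gives $F=\psi(\operatorname{conv}S)$. □

## 3 Adjacency

We begin with two upper bounds. Both are standard, and both hold for undirected and directed graphs. Let $x,x'$ be distinct vertices of $P:=P^\uparrow_D(G)$, let $m:=(x+x')/2$, and let $F_m$ be the smallest face containing $m$.

**Lemma 7** *$\mathrm{ADJ}(D)$ belongs to coNP.*

*Proof* We use the criterion of [1, Proposition 2.5]. If $x,x'$ are not adjacent, then $F_m$ has a third vertex $x''$, because the graph of a pointed polyhedron is connected. As $m$ lies in the relative interior of $F_m$, we can write $m=\epsilon x''+(1-\epsilon)m'$ with $m'\in P$ and $0<\epsilon<1$. By Carathéodory's theorem, $m$ dominates a convex combination of at most $|E|+2$ vertices in which $x''$ has a positive coefficient.

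Conversely, such a combination shows that $x''\in F_m$, so that $x,x'$ are not adjacent. The list of vertices serves as the certificate, since the coefficients can be found by linear programming. □

**Lemma 8** *If a $D$-cut of minimum weight can be found in polynomial time for nonnegative weights, then $\mathrm{ADJ}(D)$ is solvable in polynomial time.*

*Proof* For rational polyhedra described by inequalities of polynomially bounded encoding length, optimization and separation are polynomial-time equivalent [11, Chapter 6]. So we can separate over $P$, and hence optimize over the centrally symmetric polytope

$$K:=\{d\mid m+d\in P,\ m-d\in P\}.$$

The linear span of $K$ is the direction space of $F_m$. Thus $x,x'$ are adjacent if and only if $K\subseteq\mathbb R(x-x')$. To test this, take a basis of $(x-x')^\perp$ and check that each of its vectors has maximum zero on $K$. □

For the lower bounds we use the following result.

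**Proposition 1** (Matsui [13]; see also [12, Sect. 4]) *The following problem is NP-complete. Given a 0/1-matrix $B$ with exactly four ones in each row and two points of*

$$S_B:=\{z\in\{0,1\}^n\mid Bz=(2,\dots,2)^\top\},$$

*decide whether they are non-adjacent on $\operatorname{conv}S_B$.*

A sum of four 0/1-variables equals 2 if and only if it is congruent to 2 modulo 3. The same condition is expressed by eight clauses, which say that any three of the four variables include a one and a zero. Hence Theorems 1, 3, and 4 all apply to $S_B$.

In each case, the proof constructs the graph, and the cut belonging to a given $z\in S_B$, in polynomial time. Two vertices of a face are adjacent on that face if and only if they are adjacent on the whole polyhedron. We obtain the following.

**Corollary 2** *$\mathrm{ADJ}(D)$ is coNP-hard if $D=K_k$ with $k\ge3$, and also if $D$ is directed and not a product.*

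### 3.1 Undirected graphs

We write $2K_2$ for the graph consisting of two disjoint edges.

**Lemma 9** *If an undirected demand graph $D$ is neither complete bipartite nor $2K_2$, then its nodes can be partitioned into $k\ge3$ stable sets with an edge between any two of them.*

*Proof* It suffices to obtain a non-bipartite graph from $D$ by identifying non-adjacent nodes. We can then continue to identify non-adjacent nodes until the graph is complete, and it remains non-bipartite. So assume that $D$ is bipartite.

If some component is not complete bipartite, it contains two nodes at distance three. Identifying them creates a triangle. Otherwise, $D$ has at least two components. If it has three or more, take one edge from each of three components and identify their ends cyclically to form a triangle. If it has exactly two, then one contains a path $abc$ and the other an edge $uv$. Identify $a$ with $u$ and $c$ with $v$. □

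**Theorem 5** *Let $D$ be a fixed undirected demand graph. If $D$ is complete bipartite or $2K_2$, then $\mathrm{ADJ}(D)$ is solvable in polynomial time. Otherwise it is coNP-complete, even for graphs $G$ of maximum degree three.*

*Proof* If $D$ is complete bipartite, merging each of its sides into one node turns the minimum $D$-cut problem into a minimum $s$-$t$-cut problem.

If $D$ has the two disjoint edges $s_1t_1$ and $s_2t_2$, two such computations suffice [16]. Indeed, for a $D$-cut $C$, the two demands form a bipartite graph on the components of $G-C$. So $C$ separates either $\{s_1,s_2\}$ from $\{t_1,t_2\}$, or $\{s_1,t_2\}$ from $\{t_1,s_2\}$. In both cases Lemma 8 applies.

For any other $D$, take the stable sets $T_1,\dots,T_k$ from Lemma 9. Given an instance $G$ of $\mathrm{ADJ}(K_k)$, attach the nodes of $T_i$ as new leaves to the $i$th terminal. Then replace each node of degree greater than three by a path whose nodes take over one incident edge each.

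The resulting graph $G'$ has maximum degree three, and contracting all new edges turns $G',D$ into $G,K_k$. By Observation 2, $P^\uparrow_k(G)$ is a face of $P^\uparrow_D(G')$. Corollary 2 and Lemma 7 complete the proof. □

### 3.2 Directed graphs

If $E(D)=T^+\times T^-$, merging each of $T^+$ and $T^-$ into one node again gives a minimum $s$-$t$-cut problem. Together with Lemmas 7 and 8 and Corollary 2, this settles the directed case.

**Theorem 6** *Let $D$ be a fixed directed demand graph. If $D$ is a product, then $\mathrm{ADJ}(D)$ is solvable in polynomial time. Otherwise it is coNP-complete. In particular, it is coNP-complete for the two demands $(s,t)$ and $(t,s)$.*
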